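# Large-Cap Asymptotics of Relaxed Policy Iteration for Optimal Stopping: A Front Propagation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed policy iteration of Bo, Huang and Wang for optimal stopping, with exact stopping gaps and arbitrary step sizes $\rho_n$, as the intensity cap $M$ tends to infinity. Its progress is measured by the clock
$$\Sigma_n=\frac{\log M}{\sqrt{8M}}\sum_{k<n}\big(1-\sqrt{1-\rho_k}\big).$$
Where the payoff is smooth, waiting is locally costly and the initial intensity is $M$, the computed continuation set advances at asymptotic speed at most one on this clock. For smooth, autonomous, uniformly elliptic diffusions with regular rewards and initial intensity $M$, we identify the limiting clock value at which a given state enters this set. The limit exists for all but countably many constant shifts of the running reward, and it does not depend on the steps. For the Black–Scholes put and two natural initial policies, we prove a cutoff: at an explicit clock value, the uniform error falls from order one to below every power of $M$.

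## 1 Introduction

A standard way to approximate an optimal stopping problem is to let the agent stop at a controlled intensity of at most $M$. This is the probabilistic form of the penalty method, and its policy iteration is a semismooth Newton method (Forsyth and Vetzal [8], Ito and Kunisch [9]). Accuracy requires a large cap, so it matters how the number of iterations depends on $M$.

Most convergence results concern a fixed cap. Ito and Kunisch [9] proved superlinear convergence for elliptic problems, and Chee et al. [5] obtained a factorial rate under entropy regularization. Bo, Huang and Wang [3] proved the bound $C(MT)^n/n!$ for the unregularized iteration. They also proved convergence, without a rate, for a relaxed version with step sizes $\rho_n$.

Two sources of slowness are known. For unpenalized problems on a grid, the free boundary may move only one layer per step (Reisinger and Witte [14], Papadopoulos and Hintermüller [12]). For increasing caps $M_n\to\infty$, Wang and Zhou [16] showed that convergence on every problem in their class is equivalent to $\sum_n\log(1+M_n)/M_n=\infty$. Their counterexample, the work closest to ours, has a reward depending on time alone. These results do not give the iteration count of a given diffusion problem.

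We determine this count, with its constant, by treating the computed free boundary as a moving front. The heuristic is as follows. Near the front, value minus payoff behaves like $-M^{-1}+M^{-1/2}\exp(-\int\sqrt{2\lambda})$, where the integral crosses the layer of high intensity $\lambda$. The sign changes when the integral equals $\frac12\log M$. A relaxed step multiplies the integral by $\sqrt{1-\rho_n}$, and the front moves just far enough to restore it. This suggests the clock $\Sigma_n$.

We prove three results. First, Theorem 3.1 gives a speed limit for possibly degenerate diffusions. It applies in regions where the payoff is smooth, waiting is locally costly and the initial intensity is $M$. It also covers every update that never lowers the intensity where the stopping gap is nonnegative.

Second, Theorem 4.2 gives the scaling limit in any dimension, for initial intensity $M$ and under the ellipticity and regularity conditions of Assumption 2. The clock value at which a state is first assigned to continuation lies asymptotically between the two one-sided limits of a monotone geometric quantity. These agree for all but countably many constant shifts of the running reward. When their common value is positive and finite, a constant step $\rho$ multiplies the iteration count asymptotically by $1/(1-\sqrt{1-\rho})$.

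Third, Theorem 5.1 treats the American put, with no exceptional parameters. Let $P$ be the strike, $\sigma_0$ the volatility and $B$ the exercise boundary. Started from intensity $M$, the unrelaxed iteration has a cutoff at
$$n\sim\frac{\sqrt{8M}}{\sigma_0\log M}\,\log\frac{P}{B(0)}.$$
With the step schedule of the put experiment in [3], the cutoff is of order $M^{5/4}/(\log M)^{5/2}$.

All results assume exact stopping gaps and a cap that stays fixed during the iteration. The proofs adapt three classical tools: exponential weights of Agmon type [1], sup-convolution as used for Hele-Shaw flows [11], and support estimates for variational inequalities [7].

Section 2 sets up the iteration, and Section 3 bounds the speed of the front from both sides. Section 4 states the scaling limit and Section 5 treats the put. All proofs are in Section 6.

**Notations.**

| Symbol | Meaning |
|---|---|
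| $\mathcal Z$, $z=(t,x)$ | The space $[0,T)\times\mathbb R^d$ and its points |
| $Z_r$, $\mathbb E_z$ | The process $(r,X_r)$ and expectation given $Z_t=z$ |
| $\tau_E$ | Exit time of $Z$ from a relatively open $E\subset\mathcal Z$ |
| $L^\phi_r$ | Survival process $\exp(-\int_t^r\phi)$ |
| $\mathcal L$ | $\partial_t+b^\top\nabla_x+\frac12\mathrm{tr}(\sigma\sigma^\top\nabla_x^2)$ |
| $c$, $C$ | Positive constants independent of $M$, $n$ and the steps |

## 2 Problem Formulation

Let $dX_r=b(r,X_r)\,dr+\sigma(r,X_r)\,dW_r$, and define
$$V(z):=\sup_{t\le\tau\le T}\mathbb E_z\Big[\int_t^\tau f(Z_r)\,dr+g(Z_\tau)\Big].$$
For a bounded Borel feedback intensity $\lambda\ge0$, put
$$v^\lambda(z):=\mathbb E_z\Big[\int_t^TL^\lambda_r(f+\lambda g)(Z_r)\,dr+L_T^\lambda g(Z_T)\Big],\qquad w^\lambda:=v^\lambda-g .$$
Thus $-w^\lambda$ is the stopping gap of [3], and $v^\lambda\le V$. Let $\mathcal V^M$ be the supremum of $v^\lambda$ over $M^{-1}\le\lambda\le M$. Then $\mathcal V^M\to V$ pointwise [3, Lemma 3.3]. Wherever $g$ is $C^{1,2}$, we write $\mu:=f+\mathcal Lg$ for the local gain from waiting.

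For a sequence $(\lambda^n)$, write $v^n,w^n$ for the corresponding functions and $C_n:=\{w^n>0\}$ for the computed continuation set. The relaxed iteration of [3], with exact gaps, is
$$\lambda^{n+1}=(1-\rho_n)\lambda^n+\rho_n\big(M\mathbf 1_{\mathcal Z\setminus C_n}+M^{-1}\mathbf 1_{C_n}\big),\qquad M^{-1}\le\lambda^0\le M.\tag{2.1}$$
The steps $\rho_n\in(0,1]$ satisfy $\sum_n\rho_n=\infty$ and may depend on $M$. The performance-difference formula [3, Proposition 4.1] reads
$$v^\phi(z)-v^\lambda(z)=\mathbb E_z\int_t^TL_r^\phi\,\big((\lambda-\phi)w^\lambda\big)(Z_r)\,dr.\tag{2.2}$$
It shows that $w^n$ and $C_n$ increase along (2.1). Set
$$h:=\frac{\log M}{\sqrt{8M}},\qquad\bar\rho_k:=1-\sqrt{1-\rho_k},\qquad\Sigma_n:=h\sum_{k<n}\bar\rho_k,\qquad N_M(z):=\inf\{n:z\in C_n\},$$
with $\Sigma_\infty=\infty$. Before step $N_M(z)$, the policy loses at least $V(z)-g(z)$ at $z$.

Throughout we impose the hypotheses of [3], with continuity of the coefficients in time added.

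**Assumption 1.** The functions $b,\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$. The function $f$ is continuous with quadratic growth, and $g$ is Lipschitz.

The next conditions apply only where stated.

**Assumption 2.**

- (B1) The functions $b,\sigma$ depend on $x$ only and are bounded together with all their derivatives. The matrix $\sigma$ is square and has bounded inverse.
- (B2) The function $g$ is $C^{1,2}$, and $\mu$ is bounded and uniformly continuous.

Under (B1), let $\mathsf d$ be the Riemannian distance of the metric $(\sigma\sigma^\top)^{-1}$. It is comparable to the Euclidean distance. Near the diagonal, $\mathsf d^2$ is smooth with uniformly bounded derivatives.

## 3 Speed of the Front

Call a sequence of feedback intensities with values in $[0,M]$ *$\rho$-admissible* if
$$\lambda^{n+1}\ge(1-\rho_n\mathbf 1_{C_n})\lambda^n\qquad\text{for all }n.$$
The iteration (2.1) is $\rho$-admissible. For $\rho_n\equiv1$, the condition only forbids lowering the intensity where the gap is nonnegative.

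**Theorem 3.1 (Speed Limit).** *Let $\varphi$ be continuous on $[t_0,T]\times\mathbb R^d$, with $\Omega:=\{\varphi\le R\}$ compact. Suppose that $\varphi$ and $g$ are $C^{1,2}$ near $\Omega$, and that $\mu<0$ and $|\sigma^\top\nabla_x\varphi|\le1$ on $\Omega$. For each $\eta\in(0,1)$ there is $M_0$, independent of the steps, such that for $M\ge M_0$ every $\rho$-admissible sequence with $\lambda^0=M$ on $\Omega$ satisfies*
$$C_n\cap\{\varphi\le R-\eta-(1+\eta)\Sigma_n\}=\varnothing\qquad\text{for all }n\ge0.$$

**Remark 3.2.** One full step from any policy puts intensity $M$ wherever that policy has a nonnegative gap. Theorem 3.1 applies inside this set from then on.

For the converse, call $\lambda^0$ *saturated* if $\lambda^0=M$ outside $C_0$. This holds for $\lambda^0\equiv M$ and after any full step, and (2.1) preserves it. To allow a kink in the payoff, we use a smooth minorant $\tilde g$.

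**Proposition 3.3 (Sliding).** *Assume (B1), and run (2.1) from a saturated $\lambda^0$. Let $\tilde g\in C^{1,2}$ have a gradient of at most exponential growth. Suppose that $\tilde g\le g$, with equality on $\mathcal Z\setminus C_0$, and that $f+\mathcal L\tilde g\ge-\Lambda$ and $V-g\le\Lambda$. For open $D\subset\mathcal Z$, put*
$$u_D(z):=\mathbb E_z\Big[\int_t^{\tau_D}f(Z_r)\,dr+g(Z_{\tau_D})\Big]-\tilde g(z).$$
*Fix $0<\kappa<\kappa'\le1$ and $\eta\in(0,1)$, and let $\ell:=h\log M$. The following holds for $M\ge M_0(\kappa,\kappa',\eta,\Lambda,b,\sigma,T)$.*

*Let $(D_s)_{-\ell\le s\le\bar s}$ be open subsets of $\mathcal Z$, with $D_s\subset C_0$ for $s\le0$. Suppose that for each $s>0$ and $(t,x)\in D_s\setminus C_0$ there is a curve $\xi$ from $x$, 1-Lipschitz for $\mathsf d$, whose cylinders*
$$Q_l:=[t,t+M^{-9/10}]\times\{y:\mathsf d(y,\xi(l))\le\eta l\}$$
*satisfy*

- *(a) $Q_l\subset D_{s-l}$ for $M^{-1/2}\le l\le\ell$;*
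- *(b) $u_{D_{s-\ell}}\ge M^{-1+\kappa'/2}$ on $Q_\ell$.*

*Then $D_s\subset C_n$ whenever $s\le\min(\bar s,\kappa\Sigma_n-\ell)$.*

## 4 The Scaling Limit

Let Assumption 2 hold in this section. The front need not always move at full speed, because the region behind it must remain worth waiting in. Call an open set $E\subset\mathcal Z$ *$\alpha$-profitable* if
$$\mathbb E_z\int_t^{\tau_E}(\mu(Z_r)-\alpha)\,dr>0\qquad\text{for all }z\in E.$$
For $\theta\ge0$, $\delta,\omega>0$ and a constant $K\ge0$ fixed in Lemma 4.1, define
$$\begin{aligned}
E-\theta&:=\{(t,x)\in\mathcal Z:(t+\theta,x)\in E\},\\
E\oplus\delta&:=\{(t,x):\mathsf d(x,y)<\delta\text{ for some }(t,y)\in E\},\\
E^{[\omega]}&:=\{(t,x):\mathsf d(x,y)<\omega e^{Kt}\text{ for some }(t,y)\in E\}.
\end{aligned}$$

**Lemma 4.1 (Profitable Sets).** *There is $K\ge0$ for which the following hold.*

- *(a) The set $\{\mu>\alpha\}$ and all unions of $\alpha$-profitable sets are $\alpha$-profitable. Every set $\{w^\lambda>0\}$ is $0$-profitable.*
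- *(b) For $\varepsilon>0$ there is $\omega_0(\varepsilon)>0$ with this property. If $E$ is $\alpha$-profitable and $\theta,\omega\le\omega_0(\varepsilon)$, then $E-\theta$ and $(E-\theta)^{[\omega]}$ are $(\alpha-\varepsilon)$-profitable. If also $E\subset\{\mu>\alpha\}$, they lie in $\{\mu>\alpha-\varepsilon\}$.*
- *(c) Given $\alpha\in\mathbb R$ and $\varepsilon,\omega>0$, every sufficiently small $\theta>0$ has this property. If $E$ is $\alpha$-profitable, $(t,x)\in E$ and $\mu(t,x)\le\alpha-\varepsilon$, then $(t+\theta,y)\in E$ for some $y$ with $\mathsf d(x,y)<\omega$.*

An *$(\alpha,\delta)$-chain* is a sequence $E_0,\dots,E_k$ of $\alpha$-profitable sets with
$$E_0\subset\{\mu>\alpha\},\qquad E_{j+1}\subset E_j\oplus\delta.$$
Let $\Theta_\alpha^\delta(z)\in[0,\infty]$ be the least value of $k\delta$ over chains with $z\in E_k$. Keeping every $\lfloor\delta/\delta'\rfloor$-th set of an $(\alpha,\delta')$-chain, and the last set, shows that $\Theta^\delta_\alpha\le\delta+\liminf_{\delta'\downarrow0}\Theta_\alpha^{\delta'}$. Hence
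$$\Theta_\alpha:=\lim_{\delta\downarrow0}\Theta_\alpha^\delta$$
exists. It is the time needed to reach $z$ when $\{\mu>\alpha\}$ grows at speed at most one through profitable sets. It is nondecreasing in $\alpha$, and we denote its left and right limits at $\alpha=0$ by $\Theta_-$ and $\Theta_+$.

**Theorem 4.2 (Iteration Count).** *Let Assumption 2 hold, let $\lambda^0\equiv M$, and fix $z=(t,x)\in\mathcal Z$.*

- *(i) Every $\rho$-admissible sequence satisfies*
$$\liminf_{M\to\infty}\Sigma_{N_M(z)}\ge\Theta_-(z)\ge\mathsf d\big(x,\{\mu(t,\cdot)\ge0\}\big).$$
- *(ii) The iteration (2.1) satisfies $\limsup_{M\to\infty}\Sigma_{N_M(z)}\le\Theta_+(z)$.*
- *(iii) If $\mu(t,x)=e^{-\gamma t}\mu_0(x)$ with $\gamma\ge0$, and $V(z)>g(z)$, then $\Theta_+(z)<\infty$.*

**Remark 4.3.** Adding a constant to $f$ translates the monotone function $\alpha\mapsto\Theta_\alpha(z)$. Hence $\Theta_-(z)=\Theta_+(z)$ for all but countably many such constants. If their common value $\Theta(z)$ is positive and finite, a constant step $\rho$ gives
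$$N_M(z)\sim\frac{\Theta(z)}{1-\sqrt{1-\rho}}\cdot\frac{\sqrt{8M}}{\log M}.$$
By (i), no $\rho$-admissible update with the same start improves even the constant. In the setting of (iii), both $\Theta_\pm(z)$ are positive and finite at every continuation point with $\mu(z)<0$. That setting includes the smoothed put of [3, Section 6.1], in logarithmic coordinates.

## 5 American Put Option

Let $dS_r=\gamma S_r\,dr+\sigma_0S_r\,dW_r$ with $\gamma,\sigma_0>0$. Take $f=0$ and $g=e^{-\gamma t}(P-S)^+$, and let $B$ be the optimal exercise boundary. We consider two initial policies.

- (I1) $\lambda^0\equiv M$. Put $B_0\equiv P$.
- (I2) $\lambda^0$ results from one full step applied to the constant intensity $M^{-1}$. Let $B_0(t)$ be the stock price at which the European put is worth $P-S$, with $B_0(T)=P$.

In both cases, define
$$s^*:=\frac1{\sigma_0}\max_{0\le t\le T}\log\frac{B_0(t)}{B(t)}>0.$$

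**Theorem 5.1 (Cutoff).** *Run (2.1) from (I1) or (I2). Let $n=n(M)$ satisfy $\Sigma_n\to s\in(0,\infty)$ as $M\to\infty$.*

- *(i) If $s<s^*$, then $\liminf\|\mathcal V^M-v^n\|_\infty>0$.*
- *(ii) If $s>s^*$, then $\|\mathcal V^M-v^n\|_\infty=O(M^{-p})$ for every $p$.*
- *(iii) Under (I1), $\Sigma_{N_M(t,S)}\to\sigma_0^{-1}\log(P/S)$ whenever $B(t)<S<P$. Moreover, $v^n$ converges pointwise to the value of exercising at the first time $r$ with $S_r\le\max(B(r),Pe^{-\sigma_0s})$, or at $T$ if there is none.*

The rule in (iii) is the put analogue of the exercise rule for capped options in [4].

**Remark 5.2.** For full steps, the cutoff is at $n\sim s^*/h$. The bound of [3, Theorem 4.6] becomes small only near $n=eMT$, so it is far from sharp on this example. On the other hand, (i) shows that any uniform bound of the form $CM^pA_M^n/n!$ requires $A_M\ge(1-o(1))s^*/(eh)$.

**Remark 5.3.** The schedule $\rho_n=0.2(n+1)^{-0.6}$ of [3, Section 6.1] gives $\Sigma_n\sim hn^{0.4}/4$. Its cutoff is therefore at $n\sim(4s^*/h)^{5/2}$. This is the zero-loss case of [3, Theorem 5.1], so any rate added to that theorem must allow for it.

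## 6 Proofs of Results

By the Markov property,
$$v^\lambda(Z_r)+\int_t^r(f-\lambda w^\lambda)(Z_{r'})\,dr'\quad\text{is a martingale.}\tag{6.1}$$
Let $\tilde g$ be as smooth as in Proposition 3.3 on the region visited up to a stopping time $\tau\le T$, and put $\tilde w=v^\lambda-\tilde g$. For bounded adapted $\phi$, Itô's formula gives
$$\tilde w(z)=\mathbb E_z\Big[\int_t^\tau L_r^\phi\big(f+\mathcal L\tilde g+\phi\tilde w-\lambda w^\lambda\big)\,dr+L_\tau^\phi\tilde w(Z_\tau)\Big].\tag{6.2}$$
In particular, where $g$ itself is smooth,
$$w^\lambda(z)=\mathbb E_z\Big[\int_t^\tau L_r^\lambda\mu(Z_r)\,dr+L_\tau^\lambda w^\lambda(Z_\tau)\Big].\tag{6.3}$$
We also use the products $\pi_{j,n}:=\prod_{k=j}^{n-1}\sqrt{1-\rho_k}$, which satisfy
$$\bar\rho_{j-1}\pi_{j,n}=\pi_{j,n}-\pi_{j-1,n},\qquad\pi_{n,n}=1.\tag{6.4}$$

**Proof of Theorem 3.1.** Put $a:=|\sigma^\top\nabla_x\varphi|$ and $\Lambda:=\sup_\Omega(V-g)$. Let
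$$y_j:=R-\eta-(1+\eta)\Sigma_j,\qquad y_{-1}:=y_0+(1+\eta)h.$$
Fix $n\ge0$ and assume the claim for all smaller indices. We may suppose that $\{\varphi\le y_n\}$ is nonempty. Write $L=L^{\lambda^n}$. All estimates below are uniform in $n$, the steps and the sequence.

*Step 1: the intensity profile.* Define a nonincreasing function $q$ by
$$q=\sqrt{2M}\ \text{ on }(-\infty,y_n],\qquad q=\sqrt{2M}\,\pi_{j,n}\ \text{ on }(y_j,y_{j-1}],\quad0\le j\le n.$$
A point with $\varphi\le y_{j-1}$ lies in none of $C_0,\dots,C_{j-1}$. Admissibility therefore gives $\lambda^n\ge q(\varphi)^2/2$ on $\{\varphi\le y_{-1}\}$. By (6.4),
$$\int_{y_j}^{y_{-1}}q=\tfrac12(1+\eta)\,\pi_{j,n}\log M .$$
Choose $\bar y$ with $\int_{y_n}^{\bar y}q=\frac12(1+\eta/2)\log M$. Then $\int_{\bar y}^{y_{-1}}q=\frac\eta4\log M$, so the preceding display gives $q(\bar y)\ge\eta\sqrt{2M}/4$. With $k:=\eta\sqrt M/4$ and $M$ large,
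$$\lambda^n\ge k^2\ \text{ on }\{\varphi\le\bar y\},\qquad y_n+h\le\bar y\le R-\eta/2.\tag{6.5}$$

*Step 2: the size of $w^n$ at level $\bar y$.* We claim that
$$w^n\le CM^{-1/2}\quad\text{on }\{\varphi=\bar y,\ a\ge1/3\}.\tag{6.6}$$
Fix a smooth $\chi$ with values in $[0,1]$ that vanishes on $\{\varphi\le R-\eta/2,\ a\ge1/3\}$. Require $\chi=1$ at the points of $\Omega$ where $a\le1/4$ or $\varphi=R$. Let $\nu:=32(1+\sup_\Omega|\mathcal L\varphi|)$, and define
$$F(y):=\begin{cases}e^{ky}/k,&y\le0,\\ 1/k+(1-e^{-\nu y})/\nu,&y>0,\end{cases}\qquad\psi:=AF(\varphi-\bar y)+\chi+A/k^2.$$
The function $F$ is $C^1$ with a Lipschitz derivative. Choose $A$ large, independently of $M$. On $O:=\{\varphi<R,\ a>1/4\}$ we then have, for large $M$,
$$\begin{aligned}
\mathcal L\psi&\le-Ae^{-\nu(R-\min\varphi)}+\mathcal L\chi\le0&&\text{if }\varphi>\bar y,\\
\mathcal L\psi&\le A(k^2/2+Ck)F+\mathcal L\chi\le k^2\psi&&\text{if }\varphi\le\bar y.
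\end{aligned}$$
Thus $L\psi(Z)$ is a supermartingale until time $T$ or the exit from $O$. At such an exit $w^n\le\Lambda\psi$, and at time $T$ we have $w^n=0$. Since $\mu<0$, (6.3) gives $w^n\le\Lambda\psi$ on $O$. This proves (6.6).

Apply (6.3) also up to the exit from $\{\varphi<R\}$. Chebyshev's inequality for the increment of $\varphi(Z)$ gives
$$w^n(t,x)\le C(T-t)\quad\text{on }\{\varphi\le R-\eta/2\}.\tag{6.7}$$

*Step 3: decay across the layer.* Fix $\omega>0$ such that $a$ differs by less than $1/15$ between points of $\Omega$ at distance at most $\omega$. Let $z\in\mathcal Z$ satisfy $\varphi(z)\le y_n$. Let $\tau$ be the first time at which $\varphi(Z)=\bar y$ or $|Z-z|=\omega$, capped at $T$. Put
$$H:=\{\varphi(Z_\tau)=\bar y\},\qquad H':=\{|Z_\tau-z|=\omega\}.$$
By (6.5) and a sixth moment bound,
$$\mathbb E_z[L_\tau\mathbf 1_{H'}]\le e^{-k^2/\sqrt M}+\mathbb P_z\big(H',\ \tau-t\le M^{-1/2}\big)=O(M^{-3/2}).$$

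Let $G_\zeta(y):=\exp(-\zeta\int_y^{\bar y}q)$ for a fixed $\zeta>0$. Since $q$ is nonincreasing, $G_\zeta''\le\zeta^2q^2G_\zeta$ as measures. By the Itô–Tanaka formula, $LG_\zeta(\varphi(Z))$ is a supermartingale up to $\tau$ provided that
$$\tfrac12\zeta^2a^2q^2+C\zeta q\le\tfrac12q^2$$
along the path. As $q\ge c\sqrt M$, this holds for large $M$ if $\zeta a$ stays below a constant less than one. Put $\zeta_0:=(1+\eta/4)/(1+\eta/2)$.

- If $a(z)>2/5$, take $\zeta=\zeta_0$. Then $\mathbb E_z[L_\tau\mathbf 1_H]\le M^{-1/2-\eta/8}$, and (6.6) applies to $Z_\tau$ on $H$.
- If $a(z)\le2/5$, then $a\le1/2$ up to $\tau$. Taking $\zeta=2\zeta_0$ gives $\mathbb E_z[L_\tau\mathbf 1_H]\le M^{-1-\eta/4}$.

In both cases $\mathbb E_z[L_\tau w^n(Z_\tau)]\le o(1/M)$. By (6.7), the same expectation is also at most $o(1)(T-t)$.

Since $\bar y-y_n\ge h$, we have $\mathbb P_z(\tau<\min(T,t+1/M))\le C/(Mh^2)\to0$. Using $\lambda^n\le M$ and $\mu\le-c$ in (6.3), we obtain
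$$w^n(z)\le(-c+o(1))\min(T-t,1/M)<0.$$
This completes the induction. ∎

**Proof of Proposition 3.3.** Put $\tilde w^n:=v^n-\tilde g\ge w^n$. Suppose that $\lambda^n\le\phi\le M$ up to $\tau$. Saturation gives $(\phi-\lambda^n)w^n\ge0$, so (6.2) yields
$$\tilde w^n(z)\ge\mathbb E_z\Big[-\Lambda\int_t^\tau L_r^\phi\,dr+L_\tau^\phi\tilde w^n(Z_\tau)\Big].\tag{6.8}$$
Taking $\phi=M$ and $\tau=T$ gives $\tilde w^n\ge-\Lambda/M$. Since $w^n=\tilde w^n$ at points of $\mathcal Z$ where $w^n\le0$, also $w^n\ge-\Lambda/M$. By (6.1), for open $D$,
$$\lambda^n\le9/M\text{ on }D\quad\Longrightarrow\quad\tilde w^n\ge u_D-(1+9T)\Lambda/M.\tag{6.9}$$

*Step 1: the intensity along the curve.* Put $s_n:=\kappa\Sigma_n-\ell$ and argue by induction on $n$. It suffices to treat $0<s\le\min(\bar s,s_n)$ and $z=(t,x)\in D_s\setminus C_0$.

For $l\in[0,\ell]$, let $j(l)\ge1$ be the least $j$ with $s_j\ge s_n-l$, and put $\pi(l):=\pi_{j(l),n}$. If $j(l)<n$, then $D_{s-l}\subset C_{j(l)}$ by induction. Thus, in all cases,
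$$\lambda^n\le M^{-1}+M\pi(l)^2\quad\text{on }D_{s-l}.\tag{6.10}$$
By (6.4), $\int_0^\ell\pi(l)\,dl\le\kappa h$. Also $\sum_{k=j(\ell)}^{n-1}\bar\rho_k\ge\log M-1$, so $\pi(\ell)\le e/M$. Hence $\lambda^n\le9/M$ on $D_{s-\ell}$. From (b) and (6.9),
$$\tilde w^n\ge\tfrac12M^{-1+\kappa'/2}\quad\text{on }Q_\ell.\tag{6.11}$$

Let $\varepsilon:=(\kappa'-\kappa)/4$ and define
$$q(l):=\begin{cases}\sqrt{2M},&l<\varepsilon h,\\ \min\big(\sqrt{2M},\ \sqrt{2M}\,\pi(l)+\varepsilon/h\big),&\varepsilon h\le l\le\ell.\end{cases}$$
Then
$$I:=\int_0^\ell q(l)\,dl\le\tfrac12(\kappa+3\varepsilon)\log M.$$
Let $l(r)$ be the inverse of $l\mapsto\int_0^lq^{-1}$. It satisfies $l(r)\ge\varepsilon r/h$, so it reaches $\ell$ at a time $r^*=O((\log M)^3/M)$. Set $\phi_{t+r}:=q(l(r))^2/2$, whose integral over $[t,t+r^*]$ is $I/2$.

Let $\tau$ be the first time $t+r$ at which
$$\mathsf d\big(X_{t+r},\xi(l(r))\big)=\tfrac\eta2\big(\varepsilon h+l(r)\big),$$
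capped at $t+r^*$. By (a) and (6.10), $\lambda^n\le\phi\le M$ up to $\tau$. On $H:=\{\tau=t+r^*\}$ we have $Z_\tau\in Q_\ell$.

*Step 2: the probability of $H$.* Up to $\tau$, put
$$\vartheta_r:=\sigma(X_{t+r})^{-1}\Big(\frac{d}{dr}\xi(l(r))-b(X_{t+r})\Big),$$
and put $\vartheta=0$ afterwards. Since $|X-x|\le C\ell$ up to $\tau$, we have $|\vartheta_r|\le(1+C\ell)q(l(r))+C$. Hence $\int|\vartheta|^2\le(1+o(1))I$.

Let $\mathbb Q$ be the Girsanov measure under which $\tilde W_r:=W_{t+r}-W_t-\int_0^r\vartheta$ is a Brownian motion. Up to $\tau$, the difference $X_{t+r}-\xi(l(r))$ equals $\sigma(x)\tilde W_r$ plus a $\mathbb Q$-martingale of $L^2$ norm $O(\ell\sqrt{r^*})=o(h)$.

For each $c>0$, the event $\{|\tilde W_r|\le c(h+r/h)\text{ for all }r\ge0\}$ has positive probability, which by scaling does not depend on $h$. Choosing $c$ small and using Doob's inequality, we find that $\mathbb Q(H)$ is bounded away from zero. By Chebyshev's inequality, $\int\vartheta\,d\tilde W\le(\log M)^{2/3}$ with $\mathbb Q$-probability tending to one. Consequently
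$$\mathbb P_z(H)=\mathbb E^{\mathbb Q}\Big[\mathbf 1_H\,e^{-\int\vartheta\,d\tilde W-\frac12\int|\vartheta|^2}\Big]\ge e^{-I/2}M^{-o(1)}.$$
Now (6.8) and (6.11) give
$$w^n(z)=\tilde w^n(z)\ge e^{-I}M^{-1+\kappa'/2-o(1)}-\Lambda r^*-\frac\Lambda M\ge M^{-1+\varepsilon/2-o(1)}-\frac{C(\log M)^3}{M}>0 .$$
Thus $z\in C_n$. ∎

**Proof of Lemma 4.1.** We use the following criterion. Suppose that from each $z\in E$ some possibly randomized stopping time $\tau\le\tau_E$ satisfies $\mathbb E_z\int_t^\tau(\mu-\alpha)\,dr>0$. Then $E$ is $\alpha$-profitable. Indeed, consider the problem with running reward $\mu-\alpha$, zero payoff and compulsory stopping outside $E$. Its value is positive on $E$, so $\tau_E$ is the first time at which value equals payoff. Hence $\tau_E$ is optimal.

(a) The first assertions follow from the definition and the criterion. Next, $w^\lambda(z)=\mathbb E_z\int_t^T(\mu-\lambda w^\lambda)\,dr$ has a bounded integrand, so $w^\lambda$ is continuous by uniform ellipticity. For $z\in E:=\{w^\lambda>0\}$, (6.2) with $\phi=0$ gives $\mathbb E_z\int_t^{\tau_E}\mu\,dr\ge w^\lambda(z)>0$.

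(b) The claims for $E-\theta$ follow because $X$ is autonomous and $\mu$ is uniformly continuous.

For the enlargement, we use coupling by parallel transport ([10], [15, Section 2.3]). Consider a complete Riemannian manifold with Ricci curvature bounded below, and a generator $\frac12\Delta+Y$ with $\nabla Y$ bounded. There is $K\ge0$ such that any two starting points admit a Markovian coupling with
$$\mathsf d(X_r,X'_r)\le e^{K(r-t)}\,\mathsf d(X_t,X'_t)\quad\text{for all }r\ge t,\ \text{a.s.}$$
Condition (B1) implies these hypotheses.

Start the pair at $(t,x)\in E^{[\omega]}$ and a corresponding point $(t,y)\in E$. Until the second process leaves $E$, the first stays in $E^{[\omega]}$. For small $\omega$, their values of $\mu$ differ by at most $\varepsilon/2$. The criterion shows that $E^{[\omega]}$ is $(\alpha-\varepsilon/2)$-profitable. Apply this to $E-\theta$. The inclusion follows from uniform continuity.

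(c) Choose $\omega'>0$, independently of $(t,x)$, such that $|y-x|\le2\omega'$ implies $\mathsf d(x,y)<\omega$. Require also that $\mu(t',y)\le\alpha-\varepsilon/2$ for these $y$ and $t\le t'\le(t+\omega')\wedge T$. Let $\theta\le\omega'$, and suppose the conclusion fails.

Let $u$ be the expectation in the definition of profitability, extended by zero outside $E$. It is bounded uniformly in $E$ and vanishes on $\{t+\theta\}\times\{|y-x|\le2\omega'\}$. Stop on leaving $E$ or this ball, or at time $t+\theta$. This gives $u\le C\theta$ on $[t,t+\theta]\times\{|y-x|\le\omega'\}$.

Now start at $(t,x)$, and let $\tau$ be the analogous stopping time for the ball of radius $\omega'$. Itô's formula for $|X-x|^2$ gives $\mathbb P(|X_\tau-x|=\omega')\le C\,\mathbb E[\tau-t]$. Therefore
$$0<u(t,x)\le(-\varepsilon/2+C\theta)\,\mathbb E[\tau-t],$$
which is false for small $\theta$. ∎

**Proof of Theorem 4.2.** By (6.3), $w^0(z)\big/\int_0^{T-t}e^{-Mr}dr\to\mu(z)$ uniformly on $\mathcal Z$. Hence, for each $\varepsilon>0$ and large $M$,
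$$\{\mu>\varepsilon\}\subset C_0\subset\{\mu>-\varepsilon\}.\tag{6.12}$$

(i) The second inequality follows from the definition of a chain. For the first, suppose that $\Sigma_{N_M(z)}\le\bar s$ along a sequence $M\to\infty$. Fix small $\varepsilon,\eta,\delta>0$. Put $k:=\lceil\bar s/((1-4\eta)\delta)\rceil$, and choose $\theta>0$ with $k\theta\le\omega_0(\varepsilon)$.

Let $n_j$ be the least $n$ with $\Sigma_n\ge j(1-4\eta)\delta$. For large $M$, $\Sigma_{n_{j+1}}-\Sigma_{n_j}\le(1-3\eta)\delta$. The sets
$$F_j:=\{\mu>-\varepsilon\}\cup\bigcup_{n\le n_j}C_n$$
are $(-\varepsilon)$-profitable. Moreover, $F_0=\{\mu>-\varepsilon\}$ and $z\in F_k$.

Let $(t_1,x_1)\in\mathcal Z$, and suppose that $[t_1,t_1+\theta]\times\{\mathsf d(\cdot,x_1)<\delta\}$ misses $F_j$. On this cylinder, $\mu\le-\varepsilon$ and $\lambda^{n_j}=M$. Apply Theorem 3.1 from step $n_j$, with $t_0=t_1$, $R=\delta$, tolerance $\eta\delta$ and
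$$\varphi(t',y)=\sqrt{\mathsf d(y,x_1)^2+\eta^2\delta^2}+\delta(t'-t_1)/\theta.$$
The constants in its proof are uniform in $(t_1,x_1)$. Indeed, $V-g$ is bounded, and $\varphi$, $a$ and $\chi$ can be taken to be fixed functions of $(t'-t_1,\mathsf d(y,x_1)^2)$. Since
$$\varphi(t_1,x_1)=\eta\delta\le\delta-\eta\delta-(1+\eta)(1-3\eta)\delta,$$
we obtain $(t_1,x_1)\notin F_{j+1}$.

It follows that the sets $E_j:=\bigcup_{0\le\theta'\le(k-j)\theta}(F_j-\theta')$ satisfy $E_{j+1}\subset E_j\oplus\delta$. By Lemma 4.1, they form a $(-2\varepsilon,\delta)$-chain, and $z\in E_k$. Hence
$$\Theta^\delta_{-2\varepsilon}(z)\le\frac{\bar s}{1-4\eta}+\delta.$$
Letting $\delta$, $\eta$ and $\varepsilon$ tend to zero in turn gives $\Theta_-(z)\le\bar s$.

(ii) By (6.12), we may assume $\mu(z)\le0$. Let $\alpha>0$ and $\Theta_\alpha(z)<\bar s<\infty$. For large $M$ and $\delta:=1/M$, there is an $(\alpha,\delta)$-chain with $z\in E_k$ and $k\delta\le\bar s$. Extend it by $E_j=E_0$ for $j<0$ and $E_j=E_k$ for $j>k$.

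These sets may be irregular, so we replace them by unions of ellipsoids of a fixed size. Fix $\omega\le\min(1,\omega_0(\alpha/2))$ so small that $\mathsf d^2$ is smooth up to distance $\omega e^{KT}$. By Lemma 4.1(c), there is $\theta\le\omega_0(\alpha/2)/2$, independent of $M$, such that $E_k$ contains a point $(t+\theta,y)$ with $\mathsf d(x,y)<\omega/2$. For $z'=(t',y')$, put
$$\psi_{z'}(t_1,x_1):=\Big(\frac{e^{-2Kt_1}\mathsf d(x_1,y')^2}{\omega^2}+\frac{(t_1+\theta-t')^2}{\theta^2}\Big)^{1/2},\qquad p(s):=1-\frac{s+1}{2\bar s+2},$$
and define
$$D_s:=\bigcup_{z'\in E_{\lceil s/\delta\rceil}}\{\psi_{z'}<p(s)\},\qquad-\ell\le s\le\bar s .$$
Each $D_s$ is a union of sets $(E_j-\theta')^{[\omega']}$ with $0<\theta'<2\theta$ and $\omega'\le\omega$. It is therefore $(\alpha/2)$-profitable. Also $z\in D_{\bar s}$, and $D_s\subset\{\mu>\alpha/2\}\subset C_0$ for $s\le0$.

We verify the hypotheses of Proposition 3.3 with $\tilde g=g$, $\kappa'=1$ and $\eta=\omega/(8\bar s+8)$. Let $(t_1,x_1)\in D_s$, and let $(t',y_0)\in E_j$ be a corresponding point $z'$, where $j=\lceil s/\delta\rceil$. The chain provides points $(t',y_i)\in E_{j-i}$ with $\mathsf d(y_i,y_{i+1})<\delta$.

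Start $\xi$ at $x_1$. On $[i\delta,(i+1)\delta]$, move it at unit speed along a minimizing geodesic towards $y_{i+1}$, and let it rest if it arrives. By induction, $\mathsf d(\xi(i\delta),y_i)\le\mathsf d(x_1,y_0)$.

For $M^{-1/2}\le l\le\ell$, take $i=j-\lceil(s-l)/\delta\rceil$, so that $|i\delta-l|\le\delta$. For large $M$, on $Q_l$,
$$\psi_{(t',y_i)}\le p(s)+\frac{\eta l+\delta}{\omega}+\frac{M^{-9/10}}\theta\le p(s-l)-\frac{l}{4\bar s+4}.$$
This proves (a).

On $\{\psi_{z'}\le1\}$, the function $\mathcal L\psi_{z'}^2$ is bounded uniformly in $z'$. By Itô's formula and the preceding margin, the expected time to leave $D_{s-\ell}$ from $Q_\ell$ is at least $c\ell$. Profitability then gives $u_{D_{s-\ell}}\ge c\alpha\ell/2\ge M^{-1/2}$ on $Q_\ell$, which is (b).

For any $\kappa<1$, we conclude that $z\in C_n$ once $\kappa\Sigma_n\ge\bar s+\ell$. The increments of $\Sigma_n$ are at most $h$, so $\limsup\Sigma_{N_M(z)}\le\bar s/\kappa$. Now let $\kappa\uparrow1$, $\bar s\downarrow\Theta_\alpha(z)$ and $\alpha\downarrow0$.

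(iii) Choose $\alpha>0$ with $2\alpha T<V(z)-g(z)$. Let $A$ be the continuation region when $f$ is replaced by $f-2\alpha$. It is open and $2\alpha$-profitable, and it contains $z$. Since
$$\mu(r,y)-2\alpha\ge e^{\gamma\theta}\big(\mu(r+\theta,y)-2\alpha\big),$$
every $A-\theta$ is also $2\alpha$-profitable.

Take $\omega=\omega_0(\alpha)$ and $\theta=T/k$ with $k$ large. Put $A_j:=A-(T-j\theta)$, so that $A_0=\varnothing$ and $A_k=A$. Lemma 4.1(c) gives
$$A_{j+1}\subset\{\mu>\alpha\}\cup A_j^{[\omega]}.$$
Given $\delta>0$, let $m:=\lceil2\omega e^{KT}/\delta\rceil$. List the sets $\{\mu>\alpha\}\cup A_j^{[i\omega/m]}$, for $0\le j<k$ and $1\le i\le m$, in lexicographic order of $(j,i)$. They form an $(\alpha,\delta)$-chain whose last set contains $A$. Thus $\Theta_+(z)\le\Theta_\alpha(z)\le2k\omega e^{KT}$. ∎

**Proof of Theorem 5.1.** Use the coordinate $x=\sigma_0^{-1}\log S$, in which $X$ is a Brownian motion with constant drift $b$. Let $x_P,\beta,\beta_0$ correspond to $P,B,B_0$. Put
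$$\tilde g:=e^{-\gamma t}(P-S),\qquad G_a:=\{(t,x)\in\mathcal Z:x>\beta(t)+a\}.$$
Then $\mathcal L\tilde g=-\gamma Pe^{-\gamma t}$. Since $0<v^\lambda\le V$ on $\mathcal Z$, we have $\{x\ge x_P\}\subset\{w^\lambda>0\}\subset G_0$ for every $\lambda$.

We use three known facts.

- The boundary $B$ is positive, continuous and nondecreasing, with $B(T)=P$, and smooth fit holds [13, Section 25].
- The boundary $B$ is convex [6].
- As $t\uparrow T$, $P-B(t)\sim P\sigma_0\sqrt{(T-t)|\log(T-t)|}$ [2].

*Step 1: initial data and the lower bound.* Both initial policies are saturated. For each $\varepsilon>0$ and large $M$, they also satisfy
$$\lambda^0=M\text{ on }\{x\le\beta_0(t)-\varepsilon\},\qquad\{x\ge\beta_0(t)+\varepsilon\}\subset C_0.\tag{6.13}$$
This is clear for (I1).

For (I2), put–call parity shows that the European price minus $P-S$ is strictly increasing in $S$. Its zero $B_0$ is continuous, and $B<B_0<P$ on $[0,T)$ because the early exercise premium is positive. The value of the constant intensity $M^{-1}$ is within $PT/M$ of the discounted European price. Its gap therefore has the European sign, for large $M$, on the compact subsets $\{\beta\le x\le\beta_0-\varepsilon\}$ and $\{\beta_0+\varepsilon\le x\le x_P\}$ of $\mathcal Z$. Together with the inclusions above and policy improvement, this gives (6.13).

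Let $t<T$ and $x<\beta_0(t)$. Apply Theorem 3.1 with $t_0=t$ and
$$\varphi(t',y)=\sqrt{(y-x)^2+\eta^2}+(t'-t)/\theta,\qquad R=\beta_0(t)-x-2\eta .$$
For small $\theta$, $\Omega$ lies in $\{y\le\beta_0(t')-\eta\}$, where $g=\tilde g$ and $\lambda^0=M$. Letting $\eta\downarrow0$ gives
$$\liminf\Sigma_{N_M(t,x)}\ge\beta_0(t)-x.\tag{6.14}$$
If $s<s^*$, choose $(t,x)$ with $\beta(t)<x<\beta_0(t)-s$. For large $M$, we have $v^n\le g<V$ at this point. Since $\mathcal V^M\to V$, this proves (i).

*Step 2: the gain from a translated boundary.* We show that, for $a>0$ and $y>0$ in a bounded range,
$$u_{G_a}(t,\beta(t)+a+y)\ge c\,ay.\tag{6.15}$$
Let $\tau^*$ be optimal from $z'=(t,\beta(t)+y)$. For real $a$, define the convex function
$$F(a):=\mathbb E_{z'}\Big[-\int_t^{\tau^*}\gamma Pe^{-\gamma r}dr+\mathbf 1_{\{\tau^*=T\}}e^{-\gamma T}\big(e^{\sigma_0a}S_T-P\big)^+\Big].$$
The translated process $X+a$ leaves $G_a$ at time $\tau^*$. Since $g\ge\tilde g$,
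$$F(a)\le u_{G_a}(t,\beta(t)+a+y),$$
with equality at $a=0$. Hence $F(0)=(V-\tilde g)(z')$ and $F(-y)\le(V-\tilde g)(t,\beta(t))=0$. Convexity gives $F(a)\ge(a/y)F(0)$ for $a>0$.

The function $U:=e^{\gamma t}(V-\tilde g)$ is nonnegative and nonincreasing in $t$. On $G_0$, it satisfies
$$\tfrac12U_{xx}+bU_x=\gamma P+\gamma U-U_t\ge\gamma P.$$
Since $U=U_x=0$ on the boundary, two integrations give $F(0)\ge cy^2$. This proves (6.15).

*Step 3: sliding.* Let $M^{-1/3}\le a_1<a_0\le C$ and $\eta\in(0,1/4]$, and suppose that $G_{a_0}\subset C_{n_0}$. We claim that, for large $M$,
$$G_{a_1}\subset C_{n_1}\quad\text{whenever}\quad\kappa(\Sigma_{n_1}-\Sigma_{n_0})\ge\frac{a_0-a_1}{1-2\eta}+\ell.\tag{6.16}$$
Here $\kappa=1/4$ is always allowed. Any $\kappa<1$ is allowed if $a_1$ does not depend on $M$.

Apply Proposition 3.3 from step $n_0$, with $D_s=G_{a_0-(1-2\eta)s}$ and $\xi(l)=x+l$. A point $(t,x)\in D_s\setminus C_{n_0}$ has $x<x_P$, so $m:=x_P-\beta(t)\ge M^{-1/3}$. The asymptotics of $B$ imply
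$$T-t\ge cm^2/\log M>M^{-9/10}.$$
Convexity of $B$ then gives
$$\beta(t+M^{-9/10})-\beta(t)\le\frac{CM^{-9/10}m}{T-t}\le CM^{-9/10+1/3}\log M=o(M^{-1/2}).$$
Thus $Q_l$ lies at least $\eta l/2$ above the boundary of $D_{s-l}$, which proves (a). By (6.15), $u_{D_{s-\ell}}\ge ca_1\ell$ on $Q_\ell$. This gives (b) with $\kappa'=1/3$ in general, and with $\kappa'=1$ for fixed $a_1$. The claim follows.

Now let $s>s^*$. By (6.13), $G_{s^*+\varepsilon}\subset C_0$. Use (6.16) first with $a_1=\varepsilon$, $\kappa$ near one and $\eta$ small. Use it again with $a_0=\varepsilon$ and $a_1=M^{-1/3}$, which costs at most $8\varepsilon+o(1)$ on the clock. For small $\varepsilon$, we obtain indices $n_1$ with
$$G_a\subset C_{n_1}\quad\text{for }a:=M^{-1/3},\qquad\limsup\Sigma_{n_1}<s.$$

*Step 4: the last strip.* Let $\lambda^*$ be the optimal capped intensity of [3, Lemma 3.4]. It equals $M$ outside $G_0$. Write $L^*=L^{\lambda^*}$, $w^*=\mathcal V^M-g$ and $e^k=\mathcal V^M-v^k$.

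Start in the strip $G_0\setminus G_a$ at a time $t\le T-a^2$. With probability at least $c$, the process stays below $\beta(t)$ during $[t+a^2/2,t+a^2]$. Since $\beta$ is nondecreasing and $Ma^2\ge1$, the expected survival factor over $[t,t+a^2]$ is at most $1-c$. Apply the strong Markov property at successive visits separated by $a^2$. This gives, for every $z$,
$$\mathbb E_z\int_t^TL_r^*\mathbf 1_{G_0\setminus G_a}(Z_r)\,dr\le Ca^2.\tag{6.17}$$

By (2.2), saturation and (2.1),
$$\rho_ke^k(z)\le\mathbb E_z\int_t^TL_r^*\rho_k(\lambda^k-M^{-1})(w^k)^+dr\le\mathbb E_z\int_t^TL_r^*(\lambda^k-\lambda^{k+1})(w^*)^+dr.$$
Take $n_1\le i<j<m$ and sum over $j\le k<m$. The intensities telescope to at most $\lambda^j-M^{-1}$. On $C_i$, this is at most $M\exp(-\sum_{k=i}^{j-1}\rho_k)$. Outside $C_i$, we have $(w^*)^+\le e^i\mathbf 1_{G_0\setminus G_a}$. Since $e^k$ decreases, (6.17) yields
$$\|e^m\|_\infty\sum_{k=j}^{m-1}\rho_k\le CM^{1/3}\|e^i\|_\infty+PTM\exp\Big(-\sum_{k=i}^{j-1}\rho_k\Big).$$
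Choose $j$ and $m$ so that both sums lie in $[M^{2/5},M^{2/5}+1]$. Then
$$\|e^m\|_\infty\le CM^{-1/15}\|e^i\|_\infty+CMe^{-M^{2/5}},\qquad\Sigma_m-\Sigma_i\le ChM^{2/5}\to0 .$$
Repeating this a fixed number of times, depending on $p$, proves (ii).

*Step 5: the profile under (I1).* Let $\beta(t)<x\le x_P$. The iteration on $[t,T]$ does not depend on earlier times. On this interval, $G_{a_0}\subset C_0$ for $a_0=x_P-\beta(t)$. Applying (6.16) with $a_1$ just below $x-\beta(t)$ gives $\limsup\Sigma_{N_M(t,x)}\le x_P-x$. Together with (6.14), this proves the first assertion of (iii).

Put $D^\varepsilon:=\{x>\max(\beta(t),x_P-s)+\varepsilon\}$. The preceding argument, started slightly before $t$ when $t>0$, covers a whole neighbourhood of $(t,x)$. For $\varepsilon>0$, the closure of $D^\varepsilon\cap\{x<x_P\}$ is compact in $\mathcal Z$. Hence $D^\varepsilon\subset C_{n'}$ for some $n'$ with $\limsup\Sigma_{n'}<s$. It follows that $\lambda^n\le9/M$ on $D^\varepsilon$ for large $M$.

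The function $w^n$ is continuous, as in Lemma 4.1(a). By (6.9) and (6.1),
$$\mathbb E_z\big[g(Z_{\tau_{D^\varepsilon}})\big]-C/M\le v^n(z)\le\mathbb E_z\big[g(Z_{\tau_{C_n}})\big].$$
We have $D^\varepsilon\subset C_n\subset G_0$. By (6.14), each point with $x<x_P-s$ is eventually outside $C_n$. Brownian motion crosses a level immediately after hitting it, so $\tau_{C_n}\to\tau_{D^0}$ almost surely. Also $\tau_{D^\varepsilon}\uparrow\tau_{D^0}$ as $\varepsilon\downarrow0$. Bounded convergence gives $v^n(z)\to\mathbb E_z[g(Z_{\tau_{D^0}})]$, which completes the proof. ∎
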